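\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}
\biboptions{round,authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Which Networks Obey the Coase Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bargaining over a public good is usually inefficient when players can walk away and still enjoy it. Can the network that produces the good remove this inefficiency? We study a complete-information game in which a connected group produces output equal to its size and shares a fixed cost. Any invited player may withdraw for good, after which an output-maximizing institution renegotiates with the rest. We prove a Coase theorem for this game. With linear or convex benefits, possibly different across players, a path with the highest-value players in the middle yields the efficient outcome at every cost. Without renegotiation, identical players with linear benefits can finance asymptotically at most a quarter of their gross benefit. For such players we determine the worst-case equilibrium output of every connected network and bound it sharply by the longest induced path. Every network delivers more than $(\sqrt5-1)/2$ of the efficient output, but every network other than the path loses more than half of the net surplus at some cost. Both the returns to scale and the billing rule matter. In particular, if players cut off from the system can also be billed, the best worst-case output share over all networks tends to $5/8$.
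\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Eight villages each own one station of a flood-warning system. Stations work together only when they are linked, and every working station is worth one unit to every village. Running the system costs $25$, to be shared by the villages that take part. The full system is worth $64$, so it ought to run. But a village can pull out, pay nothing, and still hear the warnings. If it expects the others to carry on, it will pay no more than the output its own departure destroys. \citet{Angulo2026} shows that these amounts sum to at most $20$ on eight stations, with the maximum reached on a path. On that reasoning no network can finance the full system.

A village that pulls out, however, leaves the same bill to fewer villages, and they must negotiate again. Four connected villages gain only $16$ from their system and will shut it down. Five gain $25$ and will keep it. What a village is willing to pay therefore depends on which agreements the others can reach without it. Table~\ref{tab:example} shows the result for three networks. The path keeps all eight stations, the cycle keeps seven, and the complete network keeps five. Is the success of the path an accident of these numbers? How much does each other network lose?

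\begin{table}[t]
\centering
\small
\begin{tabular}{lcccc}
\toprule
 & One-shot & \multicolumn{2}{c}{Payment ceilings with renegotiation} & Equilibrium\\
Network & capacity & By position & Total & output\\
\midrule
Path & 20 & $1,2,3,8,8,3,2,1$ & 28 & 8\\
Cycle & 8 & $1$ each & 8 & 7\\
Complete & 8 & $3$ each & 24 & 5\\
\bottomrule
\end{tabular}
\caption{\textbf{One bill, three outcomes.} There are eight players with unit values, and the bill is $25$. A ceiling is the most a member of the full group will pay.}
\label{tab:example}
\end{table}

These questions belong to an old debate. \citet{Coase1960} argued that costless bargaining produces efficient outcomes. \citet{DixitOlson2000} objected that taking part in the bargain is itself voluntary, and that the beneficiary of a public good gains by staying away. We keep the right to leave for good and to consume without paying. We show that one network architecture nevertheless restores efficiency, for any number of players and any cost.

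\subsection{Summary of contributions}
\label{subsec:contributions}

In our game an institution proposes a connected group and a division of a fixed bill. A member who refuses leaves permanently, and the institution proposes again. Information is complete, and the institution cannot commit to its later proposals. Equilibrium output is unique (Lemma~\ref{lem:equilibrium}).

The first main result is a Coase theorem. Suppose that each player's benefit per unit of output is highest at full output, as it is with linear or convex benefits. Arrange the players on a path with values rising toward the middle. Then everyone participates and the bill is paid whenever total benefit covers it (Theorem~\ref{thm:coase}). The arrangement does not depend on the bill, and no subsidy or exclusion from benefits is used.

The second main result covers every connected network, with identical linear benefits. A network's \emph{guarantee} is its lowest equilibrium output over all bills worth paying. Equilibrium is defined by a recursion through all subgroups, yet the guarantee is given by a direct count of vertex deletions (Theorem~\ref{thm:guarantee}). We deduce the smallest and largest possible guarantee for each number of players and each length of the longest induced path (Theorem~\ref{thm:frontier}). Large networks guarantee nearly full output if and only if they contain a nearly spanning induced path. The path realizes the whole net surplus at every bill. For every other network, the worst-case share lies between $0.38$ and one half (Corollary~\ref{cor:welfare}).

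Two further results mark the limits of the Coase theorem. For any common benefit function, we compute the guarantees of the path and the complete network and bound all others (Theorem~\ref{thm:general}). With benefit $x^\theta$ and $0<\theta<1$, no large network is efficient at every bill. Finally, suppose that players cut off from the working system can also be billed. With identical linear benefits the path is still asymptotically best, but it guarantees only $5/8$ of full output in the limit (Theorem~\ref{thm:cutoff}).

\subsection{Related work}
\label{subsec:related}

The technology and payoffs come from \citet{Angulo2026}. He studies simultaneous participation under a committed cost-division rule and introduces withdrawal responsibility as a payment limit. He proves that with $N$ players and unit values no network can sustain full participation at a bill above $\lfloor(N+1)^2/4\rfloor$. He also proposes renegotiation and withdrawal cascades as subjects for further work. We take up that proposal. His bound is correct for his game, but the financing gap it describes closes completely in ours.

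The literature on voluntary participation mostly reaches negative conclusions. Players may decline to enter an efficient mechanism \citep{SaijoYamato1999} or stay out of negotiations \citep{DixitOlson2000,EllingsenPaltseva2016}. Allocations immune to free riding are usually inefficient \citep{FurusawaKonishi2011}. The closest study with farsighted players is \citet{RayVohra2001}, where full cooperation occurs only at some population sizes and the loss at the others is bounded. Efficiency can be recovered when nonparticipants may join later negotiations \citep{Okada2018}, and \citet{Heitzig2026} studies whether the grand coalition forms when agreements can be terminated. Withdrawal is final in our game, and efficiency comes from the network.

Our solution method is not new. Evaluating a departure by the stable outcome that follows it is the recursion of \citet{RayVohra1997}, \citet{Diamantoudi2005}, and \citet{deZeeuw2008}. The observation that transfers can hold a group together when its surplus covers its members' outside options appears in \citet{CarraroEtAl2006}. On the complete network our model reduces to a recursion on group sizes of this familiar kind. What we add is the analysis on general networks, the efficiency of the path, and the sharp bounds.

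The requirement that coalitions be connected goes back to \citet{Myerson1977}. On trees it gives nonempty cores in superadditive games \citep{LeBretonEtAl1992,Demange2004}, and \citet{AmbecSprumont2002} use a line to share a river. Those results protect an agreement against groups that leave and produce for themselves. Here a player leaves and consumes what the others produce, and with identical linear benefits every tree other than the path fails. \citet{Polanski2023} studies farsighted contributors on a network, in a model where links determine who benefits from whom.

\section{The model}
\label{sec:model}

The players are the vertices of a finite, simple, connected graph $G=(V,E)$, with $N=|V|\geq3$. For $S\subseteq V$, let $L(S)$ be the number of vertices in a largest component of the induced subgraph $G[S]$, with $L(\varnothing)=0$. We write $S-i$ for $S\setminus\{i\}$. A \emph{group} is a nonempty set that induces a connected subgraph.

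At most one group operates. Group $A$ produces output $L(A)=|A|$, and its members must pay a \emph{bill} $C>0$. At output $x$, every player $i$ receives the benefit $B_i(x)$, whether or not she is a member. Each $B_i$ is strictly increasing, with $B_i(0)=0$. A player's payoff is her benefit less her payment. All of this is common knowledge. Let
\[
 C^*=\sum_{i\in V}B_i(N).
\]
Social welfare, the sum of payoffs, is maximized by full participation when $C\leq C^*$ and by closure when $C>C^*$.

Negotiation proceeds in rounds. The \emph{pool} $S$ consists of the players who have not withdrawn, and initially $S=V$. In each round the institution either closes the system, which ends the game with zero output and no payments, or makes a proposal. A proposal consists of a group $A\subseteq S$ and charges $c_i\geq0$, $i\in A$, that sum to $C$. The members of $A$ answer publicly in a fixed order. If all accept, the proposal is carried out and the game ends. Otherwise the first player $i$ who refuses withdraws permanently and pays nothing, and a new round begins with pool $S-i$.

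The institution maximizes output. An \emph{equilibrium} is a pure subgame-perfect equilibrium in which an indifferent player accepts. A network is \emph{Coasean} if every equilibrium has output $N$ at every bill $0<C\leq C^*$.

Only members of the working system can be billed. In the one-shot game of \citet{Angulo2026}, disconnected players may be billed as well, but a player outside a largest component never pays in equilibrium. With renegotiation the distinction matters, and Section~\ref{subsec:cutoff} treats the other rule.

\section{Results}
\label{sec:results}

\subsection{Renegotiation and self-enforcing groups}
\label{subsec:equilibrium}

We define two objects together, by induction on size. For $S\subseteq V$, let $v(S)$ be the largest output of a self-enforcing group contained in $S$, or zero if there is none. A group $A$ is \emph{self-enforcing} if
\begin{equation}
 \Gamma(A):=\sum_{i\in A}\bigl[B_i(L(A))-B_i(v(A-i))\bigr]\geq C.
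 \label{eq:capacity}
\end{equation}
The term in brackets is member $i$'s \emph{ceiling}. It is nonnegative because $v(S)\leq L(S)$ for every $S$. The function $v$ is nondecreasing under inclusion. We write $v_C$ when the bill needs to be shown.

\begin{lemma}[Equilibrium output]
\label{lem:equilibrium}
An equilibrium exists. In every equilibrium, every subgame that begins a round with pool $S$ ends with output $v(S)$.
\end{lemma}

\begin{proof}
The game has bounded length, responses are binary, and the institution's payoff takes finitely many values. Backward induction therefore gives an equilibrium. For the second claim we use induction on $|S|$, the empty pool being trivial. By the induction hypothesis, a player $i$ who refuses obtains $B_i(v(S-i))$.

Closure gives output zero, and a refusal by $i$ gives $v(S-i)\leq v(S)$. If a proposal $(A,c)$ is accepted, then each $i\in A$ satisfies
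\[
 B_i(L(A))-c_i\geq B_i(v(S-i))\geq B_i(v(A-i)).
\]
Summing shows that $A$ is self-enforcing. Output is thus at most $v(S)$.

Suppose that $v(S)>0$, and let $A\subseteq S$ be a self-enforcing group with output $v(S)$. If $A=S$, the institution can divide the bill in proportion to the ceilings. The last member then accepts, hence so does the one before her, and so on. If $A\neq S$, the institution can choose $j\in S\setminus A$ and propose that $j$ operate alone and pay $C$. She refuses, because $v(S-j)=v(S)\geq1$ and $C>0$. In both cases the institution obtains $v(S)$.
\end{proof}

The tie-breaking convention matters for only finitely many bills. Indeed, $\Gamma(A)$ lies in a finite set that does not depend on $C$, and when $\Gamma(A)>C$ the proportional charges make acceptance strictly optimal.

Call a group $A$ \emph{viable} if $\sum_{i\in A}B_i(L(A))\geq C$. Two consequences of \eqref{eq:capacity} are used throughout. Every self-enforcing group is viable. A viable group that contains no smaller viable group is self-enforcing. The first implies that every network closes, as efficiency requires, when $C>C^*$.

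\subsection{A Coase theorem on the path}
\label{subsec:coase}

Number the positions of the path $P_N$ consecutively. The \emph{withdrawal responsibility} of position $i$ is
\[
 r_i=N-L(V-i)=\min\{i,N+1-i\},
 \qquad
 \sum_{i=1}^N r_i=\left\lfloor\frac{(N+1)^2}{4}\right\rfloor .
\]
Player $i$'s \emph{value} is $b_i=B_i(N)/N$. The path is \emph{assortative} if $r_i<r_j$ implies $b_i\leq b_j$. Any population can be arranged in this way.

\begin{theorem}[Coase theorem]
\label{thm:coase}
Suppose that $B_i(x)\leq b_ix$ for every player $i$ and every output $x\leq N$. Then every assortative path is Coasean. For $C\leq C^*$, all players join and pay the bill in the first round of every equilibrium.
\end{theorem}

The hypothesis holds whenever the benefit functions are convex, and in particular when they are linear. The idea is easiest to see with $B_i(x)=x$. Lengthening a self-enforcing path from $x$ to $x+1$ players raises its members' total benefit by $2x+1$. It also raises their total outside option, but by at most $2x$, because only the two end players can leave a system of size $x$ behind. The longer path is therefore self-enforcing too. Unequal values require the following inequalities.

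\begin{lemma}[End segments]
\label{lem:segments}
On an assortative path, let $\beta=\sum_i b_i$. Then
\begin{align}
 \sum_{i=1}^N b_ir_i&\geq N\beta/4, \label{eq:seg-a}\\
 \sum_{i=1}^t b_i&\leq\beta/2 &&\text{for }0\leq t<N/2, \label{eq:seg-b}\\
 \sum_{i=1}^t b_i(N+t-2i)&\leq t\beta &&\text{for }0\leq t\leq N/2. \label{eq:seg-c}
\end{align}
The same inequalities hold with the path read from the other end.
\end{lemma}

\begin{proof}
The inequalities are linear in $b$, and $b$ is a nonnegative combination of the indicators of its nonempty upper level sets. By assortativity, each such set is an interval $\{a+1,\ldots,N-a'\}$ with $|a-a'|\leq1$. We may therefore take $b$ to be the indicator of such an interval, so that $\beta=N-a-a'\geq N-2a-1$.

The interval consists of positions with the largest responsibilities. Their average is at least the average over the whole path, which is at least $N/4$. This gives \eqref{eq:seg-a}.

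If $t\leq a$, the other two left sides vanish. Let $t>a$. When $2t\leq N-1$ we have $2(t-a)\leq N-2a-1\leq\beta$, which gives \eqref{eq:seg-b}. The left side of \eqref{eq:seg-c} is at most
\[
 \sum_{i=a+1}^t(N+t-2i)=(t-a)(N-a-1),
\]
and
\[
 t(N-2a-1)-(t-a)(N-a-1)=a(N-t-a-1)\geq a(N-2t)\geq0.
\]
Finally, reversing the path preserves assortativity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coase}]
Fix $C\leq C^*=N\beta$. Call a set $A$ \emph{affordable} if $|A|\sum_{i\in A}b_i\geq C$. Viable groups are affordable, and so are supersets of affordable sets. Removing $i$ leaves a left piece $\{1,\ldots,i-1\}$ and a right piece $\{i+1,\ldots,N\}$. Let $f_i$ be the largest size of an affordable piece, or zero if neither is affordable. Then $v(V-i)\leq f_i$, so $i$'s ceiling in $V$ is at least $b_i(N-f_i)$. By Lemma~\ref{lem:equilibrium}, it suffices to prove
\begin{equation}
 \sum_{i=1}^N b_if_i\leq N\beta-C.
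 \label{eq:rents}
\end{equation}

If $C\leq N\beta/4$, this follows from $f_i\leq N-r_i$ and \eqref{eq:seg-a}.

Let $C>N\beta/4$. By \eqref{eq:seg-b}, no end segment with fewer than $N/2$ players is affordable. Let $t\geq0$ be the largest integer for which $\{t+1,\ldots,N\}$ is affordable. Then $t\leq N/2$, and the players with an affordable right piece are $1,\ldots,t$. Put $U=\sum_{i\leq t}b_i(N-i)$. Affordability and \eqref{eq:seg-c} give
\begin{align*}
 2U+C&\leq2\sum_{i\leq t}b_i(N-i)+(N-t)\Bigl(\beta-\sum_{i\leq t}b_i\Bigr)\\
 &=(N-t)\beta+\sum_{i\leq t}b_i(N+t-2i)\leq N\beta .
\end{align*}
Let $U'$ be the sum of $b_i(i-1)$ over the players with an affordable left piece. The same argument gives $2U'+C\leq N\beta$. Since $\sum_i b_if_i\leq U+U'$, inequality \eqref{eq:rents} follows. Output $N$ is impossible after a withdrawal, so agreement comes in the first round.
\end{proof}

Inequality \eqref{eq:rents} does not depend on the bargaining protocol. It allows the bill to be divided so that $c_i\leq b_i(N-f_i)$ for all $i$. These charges deter withdrawal under any procedure that ends either in closure or in a viable group of remaining players. They deter joint withdrawals too, because each departing player $i$ then enjoys output at most $f_i$.

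The order of the players does matter. Take linear benefits with values $10,1,1,10$ along the path, and let $C=36$, well below $C^*=88$. The two groups of three are the minimal viable groups. The ceilings in the full group are $10,4,4,10$, which do not cover the bill. The order $1,10,10,1$ is efficient at every bill.

With identical players and a large bill, the theorem also nearly determines who pays.

\begin{corollary}[Who pays on the path]
\label{cor:payments}
Let $G=P_N$, $B_i(x)=x$, and $N^2/4\leq C\leq N^2$. Put $m=\lceil\sqrt C\,\rceil$. A division of the bill among all players is accepted if and only if
\[
 c_i\leq
 \begin{cases}
 r_i,&r_i\leq N-m,\\
 N,&r_i>N-m.
 \end{cases}
\]
The sum of these ceilings exceeds $C$ by less than $2N$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:coase} applies to paths of any length. Hence $v(V-i)=N-r_i$ if $N-r_i\geq m$, and $v(V-i)=0$ otherwise. As in Lemma~\ref{lem:equilibrium}, a division is accepted exactly when it respects the ceilings. They sum to $N^2-2\sum_{z=m}^{N-1}z=m^2+N-m$, while $C>(m-1)^2$.
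\end{proof}

Thus the $2m-N$ central players give up their entire benefit, apart from a total rebate below $2N$. The outer players pay no more than they could be charged in the one-shot game.

\subsection{What does a given network guarantee?}
\label{subsec:guarantee}

From now on all players have the same benefit function $B$. The \emph{guarantee} of $G$ is
\[
 g(G)=\min_{0<C\leq NB(N)}v_C(V).
\]
A network is Coasean exactly when $g(G)=N$. Given $C$, let $m$ be the least integer with $mB(m)\geq C$. The groups of size $m$ are the minimal viable groups, and every larger group contains one. Therefore
\begin{equation}
 v(S)=0\ \text{ if }L(S)<m,
 \qquad
 m\leq v(S)\leq L(S)\ \text{ otherwise}.
 \label{eq:threshold}
\end{equation}

For a group $A$ and an integer $1\leq y<|A|$, call $i\in A$ \emph{dispensable} if $L(A-i)\geq y$ and \emph{critical} otherwise. Let $n_y(A)$ be the number of dispensable members. Call $y\in\{1,\ldots,N\}$ a \emph{trap} if
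\begin{equation}
 xB(x)-yB(y)<n_y(A)B(y)
 \quad\text{for every group $A$ of size }x>y.
 \label{eq:trap}
\end{equation}
The condition says that growing beyond $y$ always creates more in outside options than it adds to the members' benefit. It does not involve the recursion. The value $y=N$ is a trap vacuously.

\begin{lemma}[Traps are equilibrium outputs]
\label{lem:trap}
If $y$ is a trap and $C=yB(y)$, then $v(V)=y$.
\end{lemma}

\begin{proof}
Here $m=y$. By \eqref{eq:threshold}, $v(V)\geq y$, and every group $A$ of size $x>y$ has $\Gamma(A)\leq xB(x)-n_y(A)B(y)<C$.
\end{proof}

At a smaller bill, self-enforcing groups can be nested many levels deep. With linear benefits, however, such bills produce no new outputs.

\begin{theorem}[Exact guarantee]
\label{thm:guarantee}
Let $B(x)=x$, and let $G$ be any connected network. An integer $y$ is the equilibrium output at some bill $0<C\leq N^2$ if and only if it is a trap. Hence $g(G)$ is the least positive integer $y$ such that
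\[
 y\,n_y(A)>|A|^2-y^2
 \quad\text{for every group $A$ with }|A|>y,
\]
and this output occurs at the bill $g(G)^2$.
\end{theorem}

The proof rests on a structural fact: when few members are dispensable, the critical members must line up. Let $\ell(G)$ be the largest number of vertices in an induced path of $G$.

\begin{lemma}[Chain lemma]
\label{lem:chain}
Let $A$ be a group of size $x>y\geq1$. Then:
\begin{itemize}
 \item[(i)] $n_y(A)\geq\min\{2(x-y),\,x-1\}$;
 \item[(ii)] if $n_y(A)<3(x-y)$, no three critical members have the same value of $L(A-i)$, and there are at most $\ell(G)-2$ critical members.
\end{itemize}
\end{lemma}

\ref{app:chain} gives the proof. Its main step shows that, under the hypothesis of (ii), one of any three critical members separates the other two.

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Lemma~\ref{lem:trap} gives one direction. Conversely, let $v_C(V)=y$ and $m=\lceil\sqrt C\,\rceil$, so that $m\leq y$. Suppose that $y$ is not a trap. Then some group $A$ of size $x>y$ satisfies
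\begin{equation}
 y\,n_y(A)\leq x^2-y^2.
 \label{eq:escape}
\end{equation}
We show that $A$ is self-enforcing, which contradicts $v(V)=y$.

Every member has $v(A-i)\leq y$. If $x\geq2y$, then $\Gamma(A)\geq x(x-y)\geq y^2\geq C$, as required.

If $x<2y$, then \eqref{eq:escape} gives $n_y(A)\leq(x-y)(x+y)/y<3(x-y)$. By Lemma~\ref{lem:chain}(ii) and \eqref{eq:threshold},
\[
 \sum_{i\text{ critical}}v(A-i)\leq2\sum_{z=m}^{y-1}z\leq y^2-m^2 .
\]
The corresponding sum over dispensable members is at most $y\,n_y(A)\leq x^2-y^2$. Hence
\[
 \Gamma(A)\geq x^2-(x^2-y^2)-(y^2-m^2)=m^2\geq C. \qedhere
\]
\end{proof}

\subsection{Network architecture and efficiency}
\label{subsec:architecture}

We can now identify the architectures that come close to efficiency. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}[Sharp bounds on the guarantee]
\label{thm:frontier}
Let $B(x)=x$. Every connected network with $N$ players and $\ell(G)=\ell$ satisfies
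\begin{equation}
 \max\{\ell,\lceil N/\varphi\rceil\}
 \leq g(G)\leq
 \min\{y\in\mathbb N: y(y+N-\ell+2)>N^2\}.
 \label{eq:frontier}
\end{equation}
Both bounds are attained for every $N\geq3$ and every $2\leq\ell\leq N$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} If $y<\ell$, an induced path $A$ with $y+1$ vertices has $y\,n_y(A)=2y<(y+1)^2-y^2$, so $y$ is not a trap. If $y<N$ is a trap, taking $A=V$ gives $yN>N^2-y^2$, which means $y>N/\varphi$.

\emph{Upper bound.} Let $y$ be the right side of \eqref{eq:frontier}. Then $y\leq N$, and $\ell\geq2$ gives $y>N/\varphi>N/2$. Suppose that a group $A$ of size $x>y$ satisfies \eqref{eq:escape}. Since $x<2y$, we have $n_y(A)<3(x-y)$, and Lemma~\ref{lem:chain}(ii) gives $n_y(A)\geq x-\ell+2$. Thus $x^2-y(y+x-\ell+2)\geq0$. The left side increases in $x$ for $x\geq y$, so the inequality also holds at $x=N$. This contradicts the choice of $y$. Hence $y$ is a trap.

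\emph{Attaining the lower bound.} Add to $P_\ell$ a set of $N-\ell$ hubs, each adjacent to all other vertices. The longest induced path has $\ell$ vertices. A group of size $x>\ell$ contains either two hubs, or one hub and the whole path. In both cases it has no cut vertex. For $y=\max\{\ell,\lceil N/\varphi\rceil\}$, every group of size $x>y$ therefore has $n_y(A)=x$. Since $x<\varphi y$, we get $yx>x^2-y^2$, so $y$ is a trap.

\emph{Attaining the upper bound.} The bounds coincide when $\ell=2$. For $\ell\geq3$, put $k=N-\ell+2$, $k_1=\lfloor k/2\rfloor$, and $k_2=\lceil k/2\rceil$. Take a path with $\ell-2$ vertices, and attach $k_1$ leaves to its first vertex and $k_2$ leaves to its last. The longest path of this tree has $\ell$ vertices. Let $y(y+k)\leq N^2$ and $d=N-y$. A vertex of the original path can be dispensable in $V$ only if it is among the first $d-k_1$ or the last $d-k_2$. Hence
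\[
 n_y(V)\leq\max\{k_1,d\}+\max\{k_2,d\}=\max\{k,2d\}.
\]
Both $yk$ and $2yd$ are at most $N^2-y^2$, so $y$ is not a trap.
\end{proof}

With $\lambda=\ell/N$, the upper bound in \eqref{eq:frontier} equals
\[
 \frac{\sqrt{(1-\lambda)^2+4}-(1-\lambda)}{2}\,N+O(1).
\]
The coefficient rises strictly from $1/\varphi$ at $\lambda=0$ to one at $\lambda=1$. Along any growing sequence of networks, $g(G)/N\to1$ therefore holds if and only if $\ell(G)/N\to1$. If instead $\ell(G)/N\to0$, the guaranteed share tends to $1/\varphi$, the same as on the complete network.

The contrast is sharper for net surplus. For $0<C<N^2$, equilibrium welfare as a share of maximal welfare is
\[
 \omega_C(G)=\frac{Nv_C(V)-C}{N^2-C}.
\]

\begin{corollary}[Only the path is Coasean]
\label{cor:welfare}
Let $B(x)=x$. On the path, $\omega_C=1$ for all $0<C<N^2$. Every other connected network has $g(G)<N$ and
\[
 \frac1{\varphi^2}<\min_{0<C<N^2}\omega_C(G)=\frac{g(G)}{N+g(G)}<\frac12 .
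\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:coase}. Any other network has $\ell\leq N-1$. Since $(N-1)(N+2)>N^2$, Theorem~\ref{thm:frontier} gives $N/\varphi<g(G)\leq N-1$. If $y=v_C(V)<N$, then $C\leq y^2$, and so
\[
 \omega_C(G)\geq\frac{Ny-y^2}{N^2-y^2}=\frac{y}{N+y}\geq\frac{g(G)}{N+g(G)} .
\]
Equality holds at $C=g(G)^2$.
\end{proof}

\subsection{Decreasing returns}
\label{subsec:returns}

Now let the common benefit $B$ be any strictly increasing function with $B(0)=0$. For a function $\mu(x,y)$, consider the least $y\in\{1,\ldots,N\}$ such that
\begin{equation}
 xB(x)-yB(y)<\mu(x,y)B(y)
 \qquad\text{for all integers }y<x\leq N.
 \label{eq:mu}
\end{equation}
Denote it by $y_K$ when $\mu=x$, by $y_P$ when $\mu=\min\{2(x-y),x\}$, and by $y^+$ when $\mu=\min\{2(x-y),x-1\}$. Write $K_N$ for the complete network.

\begin{theorem}[General common benefits]
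\label{thm:general}
We have $g(K_N)=y_K$ and $g(P_N)=y_P$, and every connected network satisfies $y_K\leq g(G)\leq y^+$. If $y_P>N/2$, then $y^+=y_P$, so the path has the largest guarantee.
\end{theorem}

\begin{proof}
A group of size $x$ has $n_y=x$ in the complete network and $n_y=\min\{2(x-y),x\}$ in the path. Lemmas~\ref{lem:trap} and~\ref{lem:chain}(i) then give $g(K_N)\leq y_K$, $g(P_N)\leq y_P$, and $g(G)\leq y^+$.

For the lower bounds, let $y=v_C(V)$, so that $C\leq yB(y)$. A group $A$ of any size $x>y$ is not self-enforcing. Hence $xB(x)-xB(y)\leq\Gamma(A)<yB(y)$, which gives $y\geq y_K$.

On the path, let $w(z)$ be the value of $v$ on a subpath with $z$ vertices. Then $w(z)=y$ for $z\geq y$. For $x\geq y$, let $H_x$ be the sum of $B(w(z_i))$ over those $i\in\{1,\ldots,x\}$ for which $z_i=\max\{i-1,x-i\}$ is below $y$. Subpaths of size $y$ are self-enforcing and those of size $x>y$ are not, so
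\[
 xB(x)-\min\{2(x-y),x\}B(y)-H_x<C\leq yB(y)-H_y .
\]
A value $z$ occurs at most twice in $H_x$, and only if $y/2\leq z<y$. Each such value occurs twice in $H_y$. Thus $H_x\leq H_y$, and $y\geq y_P$ follows.

Finally, $y^+\geq y_P$, and their defining conditions agree at every $y>N/2$.
\end{proof}

Taking $y=N-1$ shows that no network is Coasean if
\[
 NB(N)<(N+1)B(N-1).
\]
For $B(x)=x^\theta$ with $0<\theta<1$, this holds for all large $N$. Among power functions, linear benefits are thus the exact boundary of the Coase theorem in large populations.

The theorem also measures the loss beyond that boundary. With $u=y/x$, the path's condition \eqref{eq:mu} becomes
\[
 u^\theta\min\{2-u,1+u\}>1.
\]
The left side is log-concave, vanishes at zero, and equals one with negative slope at $u=1$. The inequality therefore holds on an interval $(e_\theta,1)$, and $g(P_N)=\lfloor e_\theta N\rfloor+1$. If $\theta>\log_2(3/2)$, then $e_\theta>1/2$ and the path is optimal. If $\theta\leq\log_2(3/2)$, then $e_\theta$ solves $u^\theta(1+u)=1$, and both $y_K/N$ and $y^+/N$ tend to $e_\theta$. Architecture then has no effect on the limiting guarantee.

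\subsection{Billing players who are cut off}
\label{subsec:cutoff}

Return to $B(x)=x$, but let the institution propose any nonempty set $A$ of remaining players, connected or not. Output is $L(A)$, and every member may be charged. Definition \eqref{eq:capacity}, Lemma~\ref{lem:equilibrium}, and the two facts about viability carry over with ``nonempty set'' in place of ``group,'' since none of them uses connectedness. Write $\hat v$, $\hat\Gamma$, and $\hat g$ for the resulting quantities.

The wider power to bill might seem helpful. But it makes the system easier to rescue after a withdrawal, and so makes withdrawal more attractive.

\begin{theorem}[The five-eighths bound]
\label{thm:cutoff}
Let $B(x)=x$, and allow disconnected players to be billed. Then $\hat g(G)>N/\varphi$ for every connected network, $\hat g(P_N)>5N/8$, and
\[
 \lim_{N\to\infty}\ \max_{G}\frac{\hat g(G)}{N}=\frac58,
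\]
where the maximum is over connected networks with $N$ players.
\end{theorem}

\ref{app:cutoff} gives the proof. Under this billing rule, the guaranteed output share of every large network is close to the narrow range from $0.618$ to $0.625$. The gain from the path in Theorem~\ref{thm:coase} therefore needs both the architecture and the rule that only the working system pays.

\section{Discussion and conclusion}
\label{sec:discussion}

A player who withdraws from a connected public good relies on the others to keep it running. On an assortative path with linear or convex benefits, the total value of these outside options never exceeds the net surplus. Each player can then be left as well off as she would be by leaving, and the bill can still be paid. No player is technologically indispensable, since a single withdrawal directly destroys at most $\lceil N/2\rceil$ units of output. Nor does the institution make threats. After any withdrawal it runs the largest system it can finance.

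The results also qualify the tradeoff between resilience and finance. Near-efficiency requires a long induced path, but the network containing it need not be fragile. A path together with $k$ hubs adjacent to everyone stays connected after any $k$ deletions. With identical linear benefits it still guarantees output $N-k$, by Theorem~\ref{thm:frontier}. The group that operates may be fragile even so, because redundant players may be left out of it.

Several assumptions are essential to our arguments. Benefits are known, every player contributes one unit, and the bill does not depend on group size. Only one system operates. A player who withdraws takes her position with her and cannot return. The results for general networks also use the protocol of Section~\ref{sec:model}, in which a player leaves only by refusing a proposal. We have not treated private values, unequal contributions, or re-entry.

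Within this setting, whether voluntary participation defeats the Coase theorem depends on the network. With identical linear benefits, it does so at some bill on every connected network except the path.

\appendix

\section{Proof of the chain lemma}
\label{app:chain}

Put $d=x-y$. All components, paths, and distances below are taken within $G[A]$. For distinct $i,j\in A$, let $S_{ij}$ be the set of vertices of $A$ outside the component of $A-i$ that contains $j$. It consists of $i$ and the other components of $A-i$. It is therefore connected, contains $i$, and avoids $j$. We use one auxiliary lemma.

\begin{lemma}[Sides of a critical member]
\label{lem:sides}
The sets $S_{ij}$ and $S_{ji}$ are disjoint. If $i$ is critical, then $S_{ij}$ contains at least $d$ dispensable members.
\end{lemma}

\begin{proof}
The set $S_{ij}$ lies in the component of $A-j$ that contains $i$, and this component is the complement of $S_{ji}$.

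For the second claim, consider the pairs $(k,Q)$ in which $k$ is critical and $Q$ is a component of $A-k$ containing $A\setminus S_{ij}$. One such pair has $k=i$. Choose a pair with $Q$ as large as possible. Since $|Q|\leq y-1$, the set $A\setminus(Q\cup\{k\})$ has at least $d$ members, and it lies in $S_{ij}$. Suppose that one of them, $k'$, were critical. The connected set $Q\cup\{k\}$ would lie in a component of $A-k'$, contradicting the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If at most one member is critical, then $n_y(A)\geq x-1$. If $i$ and $j$ are distinct critical members, Lemma~\ref{lem:sides} gives $n_y(A)\geq2d$. This proves (i).

Assume that $n_y(A)<3d$, and let $i,j,k$ be distinct critical members. Suppose that none separates the other two. Then $S_{ij}=S_{ik}$, $S_{ji}=S_{jk}$, and $S_{ki}=S_{kj}$. By Lemma~\ref{lem:sides}, these three sets are pairwise disjoint and together contain at least $3d$ dispensable members. This is a contradiction, so one of any three critical members separates the other two.

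Say that $j$ separates $i$ from $k$, and let $Q$ be a largest component of $A-j$. It misses one of $i$ and $k$, say $i$. Then $Q\cup\{j\}$ is a connected subset of $A-i$, so $L(A-i)>L(A-j)$. The three values are therefore not all equal.

It remains to count the critical members. If there are none, the bound follows from $\ell(G)\geq2$. Every critical member is a cut vertex of $G[A]$, because $L(A-i)\leq x-2$. If there is exactly one, it is the middle of an induced path with three vertices.

Otherwise choose critical members $i,j$ at the greatest distance, and a shortest path between them. Let $k$ be any other critical member. By the choice of the pair, $i$ does not separate $k$ from $j$, and $j$ does not separate $k$ from $i$. Hence $k$ separates $i$ from $j$ and lies on the path. Extend the path by a neighbor of $i$ in $S_{ij}$ and a neighbor of $j$ in $S_{ji}$. These exist because $i$ and $j$ are cut vertices. The original path is induced, and each added vertex is separated from the rest of the extended path by the endpoint it is attached to. The extended path is thus induced. It contains every critical member and two further vertices, which proves (ii).
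\end{proof}

\section{Proof of the five-eighths bound}
\label{app:cutoff}

In this variant a set $A$ is viable when $|A|L(A)\geq C$. A connected set of size $m=\lceil\sqrt C\,\rceil$ is still a minimal viable set. Hence
\begin{equation}
 \hat v(S)\geq m\quad\text{whenever }L(S)\geq m.
 \label{eq:hat-threshold}
\end{equation}

\subsection{Lower bounds}

Let $0<C\leq N^2$ and $y=\hat v(V)$. We may assume that $d=N-y>0$. Then $C\leq y^2$ and $V$ is not self-enforcing, so
\[
 y^2>\hat\Gamma(V)\geq\sum_{i\in V}\max\{d,\,N-L(V-i)\}.
\]
In particular $y^2>N(N-y)$, which gives $y>N/\varphi$ and $d<N/2$. On the path each responsibility $1,\ldots,d$ occurs twice, so the sum equals
\[
 \left\lfloor\frac{(N+1)^2}{4}\right\rfloor+d(d-1)
 \geq\frac{N^2}{4}+\frac N2+d^2-d>\frac{N^2}{4}+d^2 .
\]
Thus $y^2>N^2/4+(N-y)^2$, which is equivalent to $y>5N/8$.

\subsection{Upper bound}

Fix $0<\varepsilon<1/10$. Put $y=\lceil(5/8+\varepsilon)N\rceil$ and $C=y^2$. We show that, for all large $N$, every network has $\hat v(V)<(1+\varepsilon)y$. Letting $\varepsilon$ tend to zero then completes the proof of Theorem~\ref{thm:cutoff}.

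Let $A$ be any set with $x=L(A)\geq(1+\varepsilon)y$. Put $s=|A|$ and $\sigma=s/y$. Then
\begin{equation}
 1+\varepsilon\leq\sigma\leq\frac{1}{5/8+\varepsilon}<\frac85 .
 \label{eq:sigma}
\end{equation}
We must show that $\hat\Gamma(A)<y^2$.

We first bound the outside options from below. Define the nondecreasing function
\[
 \psi(z)=
 \begin{cases}
 \min\{z,y\},&(s-1)z\geq y^2,\\
 0,&\text{otherwise}.
 \end{cases}
\]
Since $s-1\geq y$, we have $\psi(z)=y$ for $z\geq y$. We claim that
\begin{equation}
 \hat v(A-i)\geq\psi(L(A-i))\qquad\text{for every }i\in A.
 \label{eq:psi}
\end{equation}
Put $z=L(A-i)$. If $z\geq y$, use \eqref{eq:hat-threshold}. If $z<y$ and $(s-1)z\geq C$, start with a largest component of $A-i$, which is not viable. Add other members of $A-i$ one at a time until the set $A'$ first satisfies $|A'|z\geq C$. Then $L(A')=z$ and $(|A'|-1)z<C$. So $A'$ is a minimal viable set and is self-enforcing. In the remaining case $\psi(z)=0$. This proves \eqref{eq:psi}.

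Next we compare a largest component $Q$ of $A$ with the path $P_x$. Lemma~\ref{lem:chain}(i) gives $n_z(Q)\geq n_z(P_x)-1$ for $1\leq z\leq y$. Therefore
\begin{align*}
 \sum_{i\in Q}\hat v(A-i)
 &\geq\sum_{i\in Q}\psi(L(Q-i))
 =\sum_{z=1}^{y}\bigl[\psi(z)-\psi(z-1)\bigr]n_z(Q)\\
 &\geq\sum_{i=1}^{x}\psi(\max\{i-1,x-i\})-y .
\end{align*}
Let $\zeta=\max\{y^2/(s-1),\,x/2\}$, which is at most $y$. Each integer in $[\zeta,x-1]$ occurs twice as $\max\{i-1,x-i\}$. Hence
\[
 \sum_{i\in Q}\hat v(A-i)
 \geq2(x-y)y+2\sum_{z=\lceil\zeta\rceil}^{y-1}z-y
 \geq2(x-y)y+y^2-\zeta^2-3y .
\]
Each of the $s-x$ members outside $Q$ has a ceiling of at most $x-y$, by \eqref{eq:hat-threshold}. Summing all ceilings gives
\begin{align*}
 \hat\Gamma(A)
 &\leq(s-x)(x-y)+x^2-2(x-y)y-y^2+\zeta^2+3y\\
 &=(s-y)(x-y)+\zeta^2+3y .
\end{align*}
Because $x\leq s$, it follows that
\[
 \frac{\hat\Gamma(A)}{y^2}\leq h(\sigma)+O(1/N),
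 \qquad
 h(\sigma)=(\sigma-1)^2+\max\left\{\frac1{\sigma^2},\frac{\sigma^2}{4}\right\},
\]
with an absolute implied constant.

Finally, $h<1$ on $(1,8/5)$. On this interval,
\[
 (\sigma-1)^2+\frac{\sigma^2}{4}-1=\sigma\Bigl(\frac{5\sigma}{4}-2\Bigr)<0,
\]
and
\[
 (\sigma-1)^2+\frac1{\sigma^2}-1
 =(\sigma-1)\Bigl(\sigma-1-\frac{\sigma+1}{\sigma^2}\Bigr)<0,
\]
where the last inequality uses $\sigma-1<3/5<1/\sigma$. By continuity, $h$ is bounded away from one on the compact interval \eqref{eq:sigma}. For all large $N$, uniformly in $G$ and $A$, we therefore have $\hat\Gamma(A)<y^2$. \qed

\end{document}
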